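# The Cost of Not Knowing the Active Set in Derivative-Free Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth strongly convex function, with known condition number $\kappa$, over a polyhedron defined by $m$ constraints in $\mathbb R^n$. Only exact objective values at feasible points are available. Let $d$ be the unknown dimension of the smallest face containing the solution. We show that a randomized method reduces a known bound on the distance to the solution by the factor $\varepsilon$ using an expected $O\big(\kappa\,[\,n\log(mn\kappa\log(1/\varepsilon))+d\log(1/\varepsilon)\,]\big)$ evaluations. The implied constant is absolute: it depends on no multiplier, slack, or angle between constraints, and no nondegeneracy is assumed. For fixed $\kappa\ge3$, large $n$, $m\ge n^2$, $d\ge1$, and small $\varepsilon$, the worst-case complexity is $\Theta(n\log\min\{m,1/\varepsilon\}+d\log(1/\varepsilon))$. For the same $\kappa,n,m$ and data of polynomial bit length, a vertex solution is found exactly with $O(n\log m)$ expected evaluations, and an oracle returning all derivatives needs as many calls in the worst case. The general upper bound extends to convex polynomial constraints with a strictly feasible point. Our results count evaluations only; the method works with an exponentially long list of candidate solutions.

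**Key words.** active sets, linear constraints, derivative-free methods, evaluation complexity, degeneracy, exponential weights

**AMS subject classifications.** 90C56, 90C60, 90C25

## 1. Introduction

We study the number of objective evaluations needed to solve

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $b$ are known, and $f$ can be evaluated at feasible points but its derivatives are unavailable.

Lewis and Torczon [14] showed that generating set search, supplemented by a projection onto the face defined by the nearby constraints, has the identification properties that Burke and Moré [4] established for gradient projection. Two expectations motivate their work. One is that identifying the optimal face should let a method pay for the dimension $d$ of that face in place of $n$. The other is that the lack of derivatives is no obstacle to identification, particularly of vertex solutions. Their theorems hold for all sufficiently large iterations, so they leave open what must be spent before either benefit appears.

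Finite identification has since been proved for other derivative-free methods [3, 5, 13]. Quantitative identification results are known for proximal gradient and Frank–Wolfe methods [17, 2], as are Frank–Wolfe rates governed by $d$ [9]. These bounds depend on a margin, such as the smallest active multiplier. The usual mechanism is to converge in the full space until the error falls below the margin. With finite differences and a well-conditioned objective, this costs of order $n\log(1/\text{margin})$ evaluations. The margin can be arbitrarily small, so in the worst case nothing is gained over the $n\log(1/\varepsilon)$ evaluations of a method that ignores the active set.

We show that the margin can be removed. Suppose $f$ is smooth and strongly convex with condition number $\kappa$; the weaker Assumption 2.1 suffices. Theorem 4.3 gives a method that is not told $d$ and attains relative accuracy $\varepsilon$ with an expected

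$$O\Big(\kappa\,\big[\,n\log\big(mn\kappa\log(1/\varepsilon)\big)+d\log(1/\varepsilon)\,\big]\Big)\tag{1.2}$$

evaluations, uniformly over all polyhedra. The second term is the cost of finite-difference gradient descent on a known optimal face. For fixed $\kappa$, the first is the cost of logarithmically many finite-difference gradients. Theorem 6.2 gives a matching lower bound for fixed $\kappa\ge3$, large $n$, $m\ge n^2$, $d\ge1$, and $\varepsilon\le1/m$.

If the solution is a vertex and the data are $B$-bit integers, converging and then rounding has a worst-case bound of order $n^2B$ evaluations for fixed $\kappa$. Corollary 5.2 reduces this to $O(n\log(mnB))$. Theorem 6.3 shows that, for large $n$ and $m\ge n^2$, some such problems with $B=O(n\log m)$ require $\Omega(n\log m)$ calls even when each call returns every derivative of $f$. In this worst-case sense, derivatives do not help to locate a vertex solution. Exact solutions have previously been obtained from separation oracles, without smoothness, by exploiting rationality or condition measures [11, 6].

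Our method applies exponential weights [15] to a list of candidate Karush–Kuhn–Tucker (KKT) points, using one Gaussian directional derivative per iteration, as in [16]. Two observations make this effective. First, the multipliers need only modest *relative* accuracy, so describing them takes a number of bits that grows like $n\log\log(1/\varepsilon)$. Second, one can sample in a metric in which the remaining multiplier error is harmless, while the candidates still disagree enough to be told apart.

The results concern information, and we do not propose the method for practical use. The list is exponentially long, the absolute constants are very large, and evaluations are exact. We also do not claim that the dependence on $\kappa$ is optimal. Accelerated full-space methods have bounds of order $n\sqrt\kappa\log(1/\varepsilon)$, and (1.2) improves on these at high accuracy when $d\sqrt\kappa\ll n$.

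Section 3 proves a general result on lists of candidates, valid for any convex feasible set. Section 4 applies it to (1.1). Section 5 derives the identification properties and treats nonlinear constraints. Section 6 contains the lower bounds.

## 2. Notation

Let $\Omega$ be the feasible region, $a_i^T\neq0$ the $i$th row of $A$, and $\mathcal A(x)$ the set of constraints active at $x$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_Q=(v^TQv)^{1/2}$ for positive definite $Q$. The letter $C$ denotes absolute constants, not always the same. Bounds are stated for $m,n\ge2$ and $0<\varepsilon\le1/2$.

**Assumption 2.1.** *We are given $x_0\in\Omega$, $R>0$, and $0<\mu\le L$. The function $f$ is continuously differentiable near $\Omega_R=\{x\in\Omega:\|x-x_0\|\le R\}$, and $\nabla f$ is $L$-Lipschitz on $\Omega_R$. There is a KKT point $x_\star\in\Omega_R$ such that, with $g_\star=\nabla f(x_\star)$,*

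$$(\nabla f(x)-g_\star)^T(x-x_\star)\ge\max\big\{\mu\|x-x_\star\|^2,\ \|\nabla f(x)-g_\star\|^2/L\big\}\quad\text{for all }x\in\Omega_R.\tag{2.1}$$

We put $\kappa=L/\mu$ and let $d$ be the dimension of the smallest face of $\Omega$ containing $x_\star$.

Inequality (2.1) holds for every $\mu$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. It also covers nonconvex problems locally. Suppose $f\in C^2$ and $v^T\nabla^2f(x_\star)v>0$ for every nonzero $v$ in the tangent cone with $g_\star^Tv=0$. By compactness, $\nabla^2f(x_\star)+t\,g_\star g_\star^T$ is positive on all nonzero vectors of the tangent cone for large $t$. Hence $e^{tf}$ satisfies Assumption 2.1 on a small ball, for suitable $\mu$ and $L$.

In the proofs of the upper bounds we pass to the affine hull of $\Omega$ and discard constraints that are constant there. We also rescale $x$ and $f$. Thus we may assume that **$\Omega$ has nonempty interior, $R=L=1$, and $\mu=1/\kappa$.** The function $\varphi_\star(x)=g_\star^T(x-x_\star)$ is nonnegative on $\Omega$, and integration along segments gives

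$$\frac{\|x-x_\star\|^2}{2\kappa}\le f(x)-f(x_\star)\le\varphi_\star(x)+\frac{\|x-x_\star\|^2}{2}\qquad(x\in\Omega_R).\tag{2.2}$$

**Proposition 2.2.** *Given $x\in\Omega_R$, $u\in\mathbb R^n$, and $\epsilon'>0$, two evaluations in $\Omega_R$ determine $\nabla f(x)^Tu$ to within $\epsilon'$.*

*Proof.* Choose $x'$ interior to $\Omega_R$ with $\|x'-x\|\,\|u\|\le\epsilon'/2$. Choose $t>0$ with $x'+tu\in\Omega_R$ and $t\|u\|^2\le\epsilon'$. Then $(f(x'+tu)-f(x'))/t$ has the required accuracy. ∎

In particular, $2n$ evaluations give $\nabla f(x)$ to any prescribed accuracy.

## 3. Results concerning lists of candidate KKT points

Let $X\subseteq\Omega_R$ be a known compact convex set that has nonempty interior and contains $x_\star$. This section makes no use of polyhedrality.

A *candidate* is a pair $\theta=(z_\theta,g_\theta)$ with $z_\theta\in X$ such that

$$\varphi_\theta(x):=g_\theta^T(x-z_\theta)\ge0\quad\text{for all }x\in X.$$

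It is a guess at $(x_\star,g_\star)$. Let $\Theta$ be a finite list of candidates and $p_1$ a positive probability vector on $\Theta$. Fix a resolution $r_{\min}\in(0,1]$ and set

$$\tau=\frac{10^{-9}}{\kappa},\qquad\nu=\frac{\tau}{1000},\qquad\rho=\frac{\nu}{10^6\kappa^2\sqrt n},\qquad\delta=\nu r_{\min}.$$

Throughout the section we make Assumption 2.1 and the following one.

**Assumption 3.1.** *Some $\theta_\star\in\Theta$ satisfies $\|z_{\theta_\star}-x_\star\|\le\delta$ and*

$$|\varphi_\star(x)-\varphi_{\theta_\star}(x)|\le\rho\,\big(\varphi_{\theta_\star}(x)+r_{\min}^2\big)\quad\text{for all }x\in X.\tag{3.1}$$

Because the error in (3.1) is relative, $\|g_\star-g_{\theta_\star}\|$ may be enormous compared with $r_{\min}$. This is why we cannot sample directions isotropically.

### 3.1. Choosing the scale and the metric

For a candidate $\theta$ and $r>0$ let

$$K(\theta,r)=\{x\in X:\ \|x-z_\theta\|\le r,\ \varphi_\theta(x)\le r^2\}.$$

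This is a convex set with nonempty interior.

A *frame* consists of a candidate $\theta_0=(z_0,g_0)\in\Theta$, a radius $r\in\{2^jr_{\min}:j\ge0\}$, and a positive definite $Q$ such that $\|x-z_0\|_Q\le r$ on $K(\theta_0,r)$. Its *core* is

$$\mathcal C=\{\theta\in\Theta:\ \|z_\theta-z_0\|\le r/8,\ \ \|g_\theta-g_0\|_{Q^{-1}}\le r/8\}.$$

Given a probability vector $p$, we select a frame of least radius among those with $p(\mathcal C)>1/2$. Such frames exist, since we may take $Q=I$ and $r$ large. To make the selection definite, fix one $Q$ in advance for each realizable triple $(\theta_0,r,\mathcal C)$ and break ties in a fixed order.

Write $K=K(\theta_0,r)$ and $\varphi_0=\varphi_{\theta_0}$. By John's theorem [12] there is an ellipsoid $\mathcal E=\{v:\|v\|_J\le r\}$ with $\mathcal E/\sqrt n\subseteq\operatorname{conv}(\pm(K-z_0))\subseteq\mathcal E$. Define

$$H=Q+I+J+g_0g_0^T/r^2,\qquad\|g\|_\circ=\|g\|_{H^{-1}}.$$

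Since $H$ dominates each summand, we have $\|v\|\le\|v\|_H$ and

$$\|g_0\|_\circ\le r,\qquad\|g\|_\circ\le\min\Big\{\|g\|,\ \|g\|_{Q^{-1}},\ \frac{\sqrt n}{r}\max_{y\in K}|g^T(y-z_0)|\Big\}.\tag{3.2}$$

**Proposition 3.2.** *The selected frame has the following properties.*

1. *$\|y-z_0\|_H\le2\max\{r,\ \|y-z_0\|,\ \varphi_0(y)/r\}$ for all $y\in X$.*
2. *$K(\theta,r/2)\subseteq K$ for all $\theta\in\mathcal C$.*
3. *If $r>r_{\min}$, then for all $x,G\in\mathbb R^n$ the set $\mathcal S=\{\theta:\|z_\theta-x\|\le r/32,\ \|g_\theta-G\|_\circ\le r/256\}$ has $p(\mathcal S)\le1/2$.*

*Proof.* For $y\in K$, each summand of $H$ contributes at most $r^2$ to $\|y-z_0\|_H^2$. For general $y\in X$, let $s=\max\{1,\|y-z_0\|/r,\varphi_0(y)/r^2\}$. Then $z_0+(y-z_0)/s\in K$, which gives Part 1.

Next let $\theta\in\mathcal C$ and $y\in K(\theta,r/2)$. Then $\|y-z_0\|\le r$, and by Part 1,

$$\varphi_0(y)=\varphi_\theta(y)-\varphi_\theta(z_0)+(g_0-g_\theta)^T(y-z_0)\le\tfrac14r^2+\tfrac14\max\{r^2,\varphi_0(y)\}.$$

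Hence $\varphi_0(y)\le r^2$, which is Part 2.

Finally, suppose $p(\mathcal S)>1/2$ and pick $\theta_1\in\mathcal S\cap\mathcal C$. By Parts 1 and 2, $\|y-z_{\theta_1}\|_H\le4r$ on $K(\theta_1,r/2)$, so $(\theta_1,r/2,H/64)$ is a frame. Every $\theta\in\mathcal S$ has $\|z_\theta-z_{\theta_1}\|\le r/16$ and $8\|g_\theta-g_{\theta_1}\|_\circ\le r/16$. The core of this frame therefore contains $\mathcal S$, contradicting the minimality of $r$. ∎

### 3.2. The iteration

We measure the distance of a candidate from the frame by

$$\omega_\theta=\max\{r,\ \tfrac12\|z_\theta-z_0\|_H,\ \|g_\theta-g_0\|_\circ\}.$$

By Proposition 3.2, $\omega_\theta=r$ on $\mathcal C$. The *tested* candidates are $\mathcal T=\{\theta:\omega_\theta\le100\kappa r\}$. Below, $\eta\in(0,1]$ is an absolute constant fixed in the proof of Theorem 3.5.

> **Algorithm 3.1 (iteration $k$, with weights $p=p_k$).**
>
> **Step 1. Choose the iterate.** Select the frame and set
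> $$x=x_k=\sum_{\theta\in\mathcal T}p(\theta)\,\omega_\theta^{-2}z_\theta\Big/\sum_{\theta\in\mathcal T}p(\theta)\,\omega_\theta^{-2}.$$
> Let $v_\theta=(z_\theta-x)/\omega_\theta$ and $\mathcal N=\{\theta:\|z_\theta-x\|\le r/32,\ \omega_\theta\le9r\}$.
>
> **Step 2. Measure.** Draw $u\sim N(0,H^{-1})$. Use Proposition 2.2 to find $\hat y$ with $|\hat y-\nabla f(x)^Tu|\le\nu r$.
>
> **Step 3. Score.** For $\theta\in\mathcal T$ put $t_\theta=(\hat y-g_\theta^Tu)/(100\,\omega_\theta)$ and
> $$\psi_\theta=100\,(v_\theta^THu)\sin t_\theta+5000\,(1-\cos t_\theta).$$
> For $\theta\notin\mathcal T$ put $\psi_\theta=0$. Let $\ell_\theta=\psi_\theta+\tau\,\mathbf 1[\theta\notin\mathcal N]$.
>
> **Step 4. Reweight.** Let $p_{k+1}$ be the probability vector proportional to $p(\theta)e^{-\eta\ell_\theta}$.

The sine term rewards candidates that are consistent with monotonicity of the gradient. The cosine term penalizes those that predict the measurement badly.

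By the Cauchy–Schwarz inequality and $p(\mathcal C)>1/2$,

$$\|x-z_0\|_H\le2\Big(\sum_{\mathcal T}p(\theta)\omega_\theta^{-2}\Big)^{-1/2}\le3r,\qquad\text{so}\qquad\|v_\theta\|_H\le5.\tag{3.3}$$

### 3.3. Progress results

Fix an iteration. Expectations are over $u$, given the past. Put $G=\nabla f(x)$, and let $\psi^\circ_\theta,\ell^\circ_\theta$ be the scores that would result from $\hat y=G^Tu$. For $\theta\in\mathcal T$ define

$$e_\theta=\frac{G-g_\theta}{\omega_\theta},\qquad\sigma_\theta=\|e_\theta\|_\circ,\qquad\alpha_\theta=e^{-\sigma_\theta^2/20000},\qquad\Delta_\theta=5000(1-\alpha_\theta).$$

Set $\Delta_\theta=0$ off $\mathcal T$, and let $\bar\Delta=\sum p(\theta)\Delta_\theta$. Gaussian integration by parts and elementary estimates give, for $\theta\in\mathcal T$,

$$\mathbb E\psi^\circ_\theta=\alpha_\theta\,e_\theta^Tv_\theta+\Delta_\theta,\qquad\tfrac15\min\{1,\sigma_\theta^2\}\le\Delta_\theta\le\tfrac14\sigma_\theta^2.\tag{3.4}$$

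We first bound the average score from below, whatever the value of $G$.

**Proposition 3.3.** $\sum_\theta p(\theta)\,\mathbb E\psi^\circ_\theta\ge\bar\Delta/2$.

*Proof.* We must show that $\Sigma:=\sum_{\mathcal T}p(\theta)\alpha_\theta e_\theta^Tv_\theta\ge-\bar\Delta/2$.

Suppose $\|G\|_\circ\le500r$. Since $\varphi_\theta(x)\ge0$, we have $e_\theta^Tv_\theta\ge G^Tv_\theta/\omega_\theta$. The choice of $x$ gives $\sum_{\mathcal T}p(\theta)v_\theta/\omega_\theta=0$. Therefore

$$\Sigma\ge-\sum_{\mathcal T}p(\theta)(1-\alpha_\theta)\frac{G^Tv_\theta}{\omega_\theta}\ge-\frac{5\|G\|_\circ}{r}\cdot\frac{\bar\Delta}{5000}\ge-\frac{\bar\Delta}{2}.$$

Suppose instead that $\|G\|_\circ>500r$. Then $\sigma_\theta\ge498$ and $\Delta_\theta\ge4000$ on $\mathcal C$, so $\bar\Delta\ge2000$. Every tested candidate has $|\alpha_\theta e_\theta^Tv_\theta|\le5\sigma_\theta\alpha_\theta\le500$, and the claim follows again. ∎

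We next consider the accurate candidate. Write $z=z_{\theta_\star}$, $\omega=\omega_{\theta_\star}$, $\Delta_\star=\Delta_{\theta_\star}$, and $D=\|z-x\|$.

**Proposition 3.4.**

1. *If $\theta_\star\in\mathcal T$, then $\mathbb E\psi^\circ_{\theta_\star}\le-\Delta_\star-D^2/(24\kappa\omega^2)+12\nu$.*
2. *If $\|G-g_0\|_\circ\le r/4$, then $\theta_\star\in\mathcal T$ and $\omega\le D+8r$.*
3. *If $\|G-g_0\|_\circ\le r/4$ and $D\le r/32$, then $f(x)-f(x_\star)\le32r^2$.*

*Proof.* Let $w=G-g_\star$ and $h=g_\star-g_{\theta_\star}$. Then $\|w\|\le D+\delta$. Combining (2.1) with $\delta\|w\|\le\|w\|^2/8+2\delta^2$ and $\|x-x_\star\|^2\ge D^2/2-\delta^2$ gives

$$w^T(x-z)\ge\tfrac78w^T(x-x_\star)-2\delta^2\ge\tfrac34\|w\|^2+\frac{D^2}{16\kappa}-3\delta^2.\tag{3.5}$$

The vector $h$ is the gradient of $\varphi_\star-\varphi_{\theta_\star}$. By (3.1) and (3.2), $\|h\|_\circ\le(2\sqrt n\rho/r)(\max_K\varphi_{\theta_\star}+r^2)$. Hence

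$$\max_K\varphi_{\theta_\star}\le10^5\kappa^2r^2\quad\Longrightarrow\quad\|h\|_\circ\le\nu r.\tag{3.6}$$

We first prove Part 1, dropping the subscript $\theta_\star$ from $e,v,\sigma,\alpha$. We have $\|g_{\theta_\star}\|_\circ\le2\omega$ and $\|y-z\|_H\le4\omega$ for $y\in K$. So $\max_K\varphi_{\theta_\star}\le8\omega^2\le10^5\kappa^2r^2$, and (3.6) applies. Let $s=\|w\|/\omega$, which is at most $5+\nu$ by (3.3). Since $e=(w+h)/\omega$, (3.5) yields

$$e^Tv\le-\tfrac34s^2-\frac{D^2}{16\kappa\omega^2}+6\nu.$$

Also $\sigma\le s+\nu\le6$. Thus $\alpha\ge2/3$ and $2\Delta_\star\le\sigma^2/2\le s^2/2+6\nu$. It follows that $\alpha e^Tv\le-2\Delta_\star-D^2/(24\kappa\omega^2)+12\nu$, and (3.4) gives Part 1.

For Part 2, note that $\|G\|_\circ\le5r/4$ and, by (3.1), $\varphi_\star(z)\le\rho r^2$. From (3.5),

$$G^T(x-z)=\varphi_\star(x)-\varphi_\star(z)+w^T(x-z)\ge\frac{D^2}{16\kappa}-\frac{r^2}{4}.\tag{3.7}$$

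Let $Y=\|z-z_0\|_H$. By (3.7) and (3.3),

$$\varphi_0(z)=(g_0-G)^T(z-z_0)+G^T(z-x)+G^T(x-z_0)\le rY/4+4r^2.$$

Proposition 3.2 now gives $Y\le2\max\{D+3r,\ Y/4+4r\}$. Consequently

$$Y\le2D+16r,\qquad\|x-z\|_H\le2D+19r.$$

Inserting the last bound in (3.7) yields $D^2/(16\kappa)\le\frac52rD+24r^2$, so $D\le64\kappa r$. Therefore

$$\|g_\star\|_\circ\le5r/4+D+\delta\le66\kappa r.$$

On $K$ we get $\varphi_\star\le\rho r^2+66\kappa r(Y+2r)\le10^4\kappa^2r^2$. Inequality (3.1) implies $\varphi_{\theta_\star}\le2\varphi_\star+r^2$, so (3.6) applies, and

$$\|g_{\theta_\star}-g_0\|_\circ\le\|h\|_\circ+\|w\|+r/4\le D+r.$$

Hence $\omega\le D+8r\le72\kappa r$, which is Part 2.

If also $D\le r/32$, these estimates give $\|g_\star\|_\circ\le3r/2$ and $\|x-z\|_H\le20r$. Then $\varphi_\star(x)\le31r^2$, and Part 3 follows from (2.2). ∎

We can now prove the general result. Its bound involves the dimension only through the initial weight of the accurate candidate.

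**Theorem 3.5.** *There is an absolute constant $\eta>0$ such that, under Assumptions 2.1 and 3.1, the iterates of Algorithm 3.1 satisfy, for every $k$,*

$$\Pr\big[f(x_j)-f(x_\star)>32r_{\min}^2\ \text{ for }j=1,\dots,k\big]\le\frac{e^{-\eta\tau k/4}}{p_1(\theta_\star)}.$$

*Proof.* Consider an iteration with $f(x)-f(x_\star)>32r_{\min}^2$. Let $\Pi=D^2/(24\kappa\omega^2)$ if $\theta_\star\in\mathcal T$, and $\Pi=0$ otherwise. We claim that

$$\bar\Delta/4+\tau\,p(\Theta\setminus\mathcal N)+\Pi-\tau\,\mathbf 1[\theta_\star\notin\mathcal N]\ \ge\ \tau/2.\tag{3.8}$$

There are three cases.

* If $\|G-g_0\|_\circ>r/4$, then $\sigma_\theta\ge1/8$ on $\mathcal C$. By (3.4), $\bar\Delta/4\ge1/2560\ge3\tau/2$.
* If $\|G-g_0\|_\circ\le r/4$ and $D>r/32$, then Proposition 3.4 gives $\theta_\star\in\mathcal T$ and $\omega\le257D$. Hence $\Pi\ge1/(24\cdot257^2\kappa)\ge3\tau/2$.
* If $\|G-g_0\|_\circ\le r/4$ and $D\le r/32$, then Proposition 3.4 gives $\theta_\star\in\mathcal N$ and $r>r_{\min}$. At least half the weight lies outside the set $\mathcal S$ of Proposition 3.2. A candidate outside $\mathcal S$ either lies outside $\mathcal N$, or is tested and has $\sigma_\theta\ge1/2304$, so that $\Delta_\theta/4\ge\tau$. The first two terms of (3.8) thus sum to at least $\tau/2$.

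This proves (3.8). Together with Propositions 3.3 and 3.4, it gives

$$\sum_\theta p(\theta)\,\mathbb E\big[\ell^\circ_\theta-\ell^\circ_{\theta_\star}\big]\ge\tfrac14(\bar\Delta+\Delta_\star)+\tfrac12\tau-12\nu.\tag{3.9}$$

For tested $\theta$, the variable $Z_\theta=v_\theta^THu$ is a centered Gaussian with variance at most $25$, and $|\ell_\theta-\ell^\circ_\theta|\le\nu(|Z_\theta|+50)$. Replacing $\ell^\circ$ by $\ell$ in (3.9) therefore loses at most $110\nu$. Note that $122\nu\le\tau/8$.

We also need a second-order estimate. For tested $\theta$,

$$|\psi^\circ_\theta|\le\min\{1,|e_\theta^Tu|/100\}\,\big(100|Z_\theta|+10^4\big).$$

Hölder's inequality and (3.4) then give $(\mathbb E\ell_\theta^4)^{1/2}\le C(\Delta_\theta+\tau^2)$, and this is trivial for untested $\theta$. Let $W_\theta=\ell_{\theta_\star}-\ell_\theta$. Since $|\psi_\theta|\le100|Z_\theta|+10^4$, we have $\mathbb Ee^{2|W_\theta|}\le C$. By the Cauchy–Schwarz inequality,

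$$\mathbb E\big[W_\theta^2e^{|W_\theta|}\big]\le C_1(\Delta_\theta+\Delta_\star+\tau^2)$$

for an absolute constant $C_1\ge1$. Take $\eta=1/(8C_1)$. Using $e^a\le1+a+a^2e^{|a|}$, we obtain

$$\mathbb E\,\frac{p_k(\theta_\star)}{p_{k+1}(\theta_\star)}=\sum_\theta p(\theta)\,\mathbb Ee^{\eta W_\theta}\le1-\eta\Big(\frac{\bar\Delta+\Delta_\star}{4}+\frac{3\tau}{8}\Big)+\frac\eta8\big(\bar\Delta+\Delta_\star+\tau^2\big)\le1-\frac{\eta\tau}{4}.$$

Let $E_k$ be the event in the theorem. It is determined before the $k$th direction is drawn, and $E_k\subseteq E_{k-1}$. By induction,

$$\Pr[E_k]\le\mathbb E\big[\mathbf 1_{E_k}/p_{k+1}(\theta_\star)\big]\le(1-\eta\tau/4)^k/p_1(\theta_\star).\qquad∎$$

## 4. A method for linearly constrained minimization

It remains to build a list in which an accurate candidate has large weight, and to supply a stopping rule. We take $r_{\min}=\varepsilon/(128\kappa^{3/2})$.

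### 4.1. Removing the scale of the multipliers

Compute $G_0$ with $\|G_0-\nabla f(x_0)\|\le1$. Let $y_0$ minimize $G_0^Ty$ over $\Omega_R$, and set

$$X=\{x\in\Omega_R:\ G_0^T(x-y_0)\le4\}.$$

This set contains a neighborhood of $y_0$ in $\Omega_R$, so it has nonempty interior.

**Proposition 4.1.** *We have $x_\star\in X$, and $0\le\varphi_\star\le8$ on $X$.*

*Proof.* We have $\|G_0-g_\star\|\le2$, and $\Omega_R$ has diameter at most $2$. So $G_0^T(x_\star-y_0)\le-\varphi_\star(y_0)+4\le4$. For $x\in X$,

$$\varphi_\star(x)\le G_0^T(x-x_\star)+4\le G_0^T(x-y_0)+4\le8.\qquad∎$$

### 4.2. Constructing the candidates

Put $\lambda_{\min}=\rho r_{\min}^2/(8n^2)$. Let $\Lambda$ consist of $0$ and those numbers $8(1+\rho)^{-j}$, $j\ge0$, that are at least $\lambda_{\min}$. Rounding $\lambda\in[0,8]$ down to $\hat\lambda\in\Lambda$ gives

$$0\le\lambda-\hat\lambda\le\rho\hat\lambda+2\lambda_{\min},\qquad\text{and}\qquad|\Lambda|\le2+(2/\rho)\log(8/\lambda_{\min}).\tag{4.1}$$

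**Proposition 4.2.** *Without further evaluations, one can construct $\Theta$ and $p_1$ so that Assumption 3.1 holds and*

$$\log\frac1{p_1(\theta_\star)}\le Cn\log\big(mn\kappa\log(1/\varepsilon)\big)+d\log(1/\varepsilon).$$

*Proof.* Let $s_i(x)$ be the slack $b_i-a_i^Tx$ divided by its maximum on $X$. For each face $F$ of $\Omega$ meeting $X$, fix a $\delta$-net $Z_F\subseteq F\cap X$ of $F\cap X$ with at most $(3/\delta)^{\dim F}$ points. Generate a candidate by making three successive uniform choices:

1. a face $F$ meeting $X$;
2. a point $z\in Z_F$;
3. a vector $\hat\lambda\in\Lambda^m$ with at most $n$ nonzero entries, all belonging to constraints that are active throughout $F$.

Set $z_\theta=z$ and $\varphi_\theta=\sum_i\hat\lambda_is_i$. This affine function is nonnegative on $X$ and vanishes at $z$, so it defines a candidate. Let $p_1$ be the resulting distribution.

By the KKT conditions and Carathéodory's theorem, $\varphi_\star=\sum_i\lambda_is_i$, where $\lambda\ge0$ has at most $n$ nonzero entries, all in $\mathcal A(x_\star)$. Proposition 4.1 gives $\lambda_i\le8$. Take the smallest face containing $x_\star$, a net point within $\delta$ of $x_\star$, and the rounded vector $\hat\lambda$. By (4.1), this candidate satisfies (3.1).

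There are at most $(m+1)^n$ nonempty faces and at most $(1+m|\Lambda|)^n$ vectors $\hat\lambda$. Hence

$$1/p_1(\theta_\star)\le(m+1)^n\,(3/\delta)^d\,(1+m|\Lambda|)^n.$$

Substituting the values of $\delta$ and $\rho$, and using $d\le n$, completes the proof. ∎

### 4.3. The algorithm

Let $P_X$ be the Euclidean projection onto $X$.

> **Algorithm 4.1.**
>
> **Step 0. Initialize.** Construct $X$, $\Theta$, and $p_1$. Set $k=1$.
>
> **Step 1. Iterate.** Perform Algorithm 3.1 and evaluate $f(x_k)$.
>
> **Step 2. Test.** If $n$ divides $k$, let $\bar x$ be the point among $x_1,\dots,x_k$ with the least objective value. Compute $\tilde G$ with $\|\tilde G-\nabla f(\bar x)\|\le\varepsilon/(8\kappa)$, and set $x^+=P_X(\bar x-\tilde G)$. If $\|x^+-\bar x\|\le\varepsilon/(4\kappa)$, return $\bar x$.
>
> **Step 3. Repeat.** Replace $k$ by $k+1$ and return to Step 1.

### 4.4. Complexity results

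We state the main theorem in the original scaling.

**Theorem 4.3.** *Let (1.1) satisfy Assumption 2.1. Algorithm 4.1 evaluates $f$ only at feasible points, and any point $\bar x$ that it returns satisfies $\|\bar x-x_\star\|\le\varepsilon R$. For every $\beta\in(0,1)$, with probability at least $1-\beta$ it stops after at most*

$$C\kappa\Big[n\log\big(mn\kappa\log(1/\varepsilon)\big)+d\log(1/\varepsilon)+\log(1/\beta)\Big]$$

*evaluations. In particular, the expected number of evaluations is bounded as in (1.2).*

*Proof.* By (2.1),

$$\|(\bar x-x_\star)-(\nabla f(\bar x)-g_\star)\|^2\le(1-1/\kappa)\|\bar x-x_\star\|^2.$$

Since $x_\star=P_X(x_\star-g_\star)$ and $P_X$ is nonexpansive,

$$\|x^+-x_\star\|\le\Big(1-\frac1{2\kappa}\Big)\|\bar x-x_\star\|+\frac{\varepsilon}{8\kappa}.\tag{4.2}$$

If the test is passed, (4.2) gives $\|\bar x-x_\star\|/(2\kappa)\le3\varepsilon/(8\kappa)$, so the returned point is accurate.

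Conversely, suppose some iterate has $f(x_j)-f(x_\star)\le32r_{\min}^2$. At the next test, (2.2) gives $\|\bar x-x_\star\|\le8\sqrt\kappa\,r_{\min}=\varepsilon/(16\kappa)$. By (4.2), that test is passed.

The first $k$ iterations use at most $2n+5k$ evaluations, including initialization and tests. The bound now follows from Theorem 3.5 and Proposition 4.2. ∎

## 5. Active set identification properties

### 5.1. Identifying the optimal face

Following [14], define the working set

$$I(x,t)=\{i:\ (b_i-a_i^Tx)/\|a_i\|\le t\}.$$

Let $\hat x$ be the projection of $\bar x$ onto $\{x\in\Omega:a_i^Tx=b_i,\ i\in I(\bar x,\varepsilon R)\}$, when this set is nonempty. Taking the radius of the working set from an error bound is the idea of [8].

**Corollary 5.1.** *Let Assumption 2.1 hold. Suppose a number $\gamma\in(0,R]$ is given such that every constraint hyperplane not containing $x_\star$ is at distance at least $\gamma$ from $x_\star$. With $\varepsilon=\gamma/(3R)$, we have*

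$$I(\bar x,\varepsilon R)=\mathcal A(\hat x)=\mathcal A(x_\star).$$

*The expected number of evaluations is $O\big(\kappa[n\log(mn\kappa\log(3R/\gamma))+d\log(3R/\gamma)]\big)$.*

*Proof.* The active hyperplanes are within $\gamma/3$ of $\bar x$, and the others are at distance at least $2\gamma/3$. So $I(\bar x,\varepsilon R)=\mathcal A(x_\star)$. The set onto which we project then contains $x_\star$. Hence $\|\hat x-x_\star\|\le\gamma/3$, and no further constraint is active at $\hat x$. The count is that of Theorem 4.3. ∎

Active constraints with zero multipliers are identified along with the others. The logarithm of the slack margin is multiplied only by $d$.

### 5.2. Finding vertex solutions exactly

**Corollary 5.2.** *Let Assumption 2.1 hold, and suppose $x_\star$ is a vertex. Suppose the entries of $A$ and $b$ are integers of magnitude at most $2^B$, where $B\ge1$, and that $R\le2^{nB}$. Then $x_\star$ can be found exactly with an expected $O(\kappa n\log(mn\kappa B))$ evaluations.*

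*Proof.* By Cramer's rule and Hadamard's inequality, the coordinates of $x_\star$ have a common denominator at most $(\sqrt n\,2^B)^n$. So Corollary 5.1 applies with $\gamma=\min\{R,(\sqrt n\,2^B)^{-n-1}\}$, and $\hat x=x_\star$. Here $d=0$ and $\log(3R/\gamma)\le Cn(B+\log n)$. ∎

### 5.3. Convex polynomial constraints

Lewis and Torczon proposed extending their work to nonlinear constraints with available derivatives. Since Theorem 3.5 uses only convexity of $X$, we can treat

$$\Omega=\{x:\ c_i(x)\le0,\ i=1,\dots,m\},$$

where the $c_i$ are known convex polynomials of degree at most $q$. Now let $d$ be the dimension of the semialgebraic set $\{x\in\Omega:c_i(x)=0,\ i\in\mathcal A(x_\star)\}$.

We use the following standard bound [1, Chapter 7]: the realizations of all sign conditions of $s$ polynomials of degree at most $q$ in $k$ variables have at most $(Csq)^k$ connected components in total. The covering argument below is of the classical kind developed in [19].

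**Theorem 5.3.** *Suppose some point satisfies all the constraints strictly, and let Assumption 2.1 hold. With a suitable list of candidates, Theorem 4.3 holds for this $\Omega$, with $mq$ in place of $m$.*

*Proof.* Only Proposition 4.2 needs to be replaced. By John's theorem there are $y_c$ and an invertible $E$ with $y_c+E\mathbb B\subseteq X\subseteq y_c+nE\mathbb B$, where $\mathbb B$ is the unit ball. Note that $\|E\|\le1$.

If $c_i(z)=0$, then $\nabla c_i(z)\ne0$, by convexity and strict feasibility. For such $z\in X$ put

$$N_i(z)=\frac{E^T\nabla c_i(z)}{\|E^T\nabla c_i(z)\|},\qquad s_i^z(x)=N_i(z)^TE^{-1}(z-x).$$

On $X$ we have $0\le s_i^z\le2n$ and $\max s_i^z\ge2$. As before, $\varphi_\star=\sum_{i\in\mathcal B}\lambda_is_i^{x_\star}$ for some $\mathcal B\subseteq\mathcal A(x_\star)$ with $|\mathcal B|\le n$ and $0\le\lambda_i\le8$.

Let $\mathcal I$ be any active set occurring in $X$; there are at most $(Cmq)^n$ of these. Let $\mathcal B\subseteq\mathcal I$ with $|\mathcal B|\le n$. On $F=\{z\in X:c_i(z)=0,\ i\in\mathcal I\}$ define

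$$\Psi(z)=\big(E^{-1}(z-y_c)/n,\ (N_i(z))_{i\in\mathcal B}\big)\in[-1,1]^M,\qquad M\le n^2+n.$$

The image $S=\Psi(F)$ is compact and semialgebraic, of dimension at most $d_F=\dim F$.

We count the cells meeting $S$ in a grid of side $\delta'=\rho r_{\min}^2/(48n^{5/2})$. Translate the grid so that $S$ misses all grid flats of codimension greater than $d_F$. Almost every translation does this, because the projection of $S$ onto any $d_F+1$ coordinates has measure zero.

If a closed cell meets $S$, take a face of the cell of least dimension that meets $S$. This face spans a flat of codimension $j\le d_F$. Since $S$ misses its relative boundary, its relative interior contains a connected component of the intersection of $S$ with that flat. The face belongs to $2^j$ cells, and at most $(3M/\delta')^j$ flats of codimension $j$ meet $[-1,1]^M$.

To bound the number of components, introduce variables $t_i\ge0$ with $t_i^2\|E^T\nabla c_i(z)\|^2=1$ for $i\in\mathcal B$. The intersection of $S$ with a flat is then a continuous image of a set in at most $2n$ variables, defined by $O(m+n^2)$ polynomial conditions of degree at most $2q$. It has at most $(mnq)^{Cn}$ components. Thus at most $(mnq)^{Cn}(6M/\delta')^{d_F}$ cells meet $S$. For each, choose one $z\in F$ whose image lies in it.

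Generate a candidate by successive uniform choices of $\mathcal I$, $\mathcal B$, such a point $z$, and $\hat\lambda\in\Lambda^{\mathcal B}$. Set $z_\theta=z$ and $\varphi_\theta=\sum_{\mathcal B}\hat\lambda_is_i^z$.

For the correct $\mathcal I$ and $\mathcal B$, we have $d_F\le d$, and some chosen $z$ satisfies $\|\Psi(z)-\Psi(x_\star)\|_\infty\le\delta'$. Then $\|z-x_\star\|\le n^{3/2}\delta'\le\delta$, and $|s_i^z-s_i^{x_\star}|\le3n^{3/2}\delta'$ on $X$. With rounded multipliers, (4.1) gives

$$|\varphi_\star-\varphi_\theta|\le24n^{5/2}\delta'+\rho\varphi_\theta+4n^2\lambda_{\min}=\rho(\varphi_\theta+r_{\min}^2).$$

So Assumption 3.1 holds, with $\log(1/p_1(\theta_\star))\le Cn\log(mqn\kappa\log(1/\varepsilon))+2d\log(1/\varepsilon)$. ∎

## 6. Lower bounds

In this section methods may be randomized and may evaluate $f$ at infeasible points. We hide the solution in a sequence of nested regions, a device that goes back to Nemirovski and Yudin [10]. Recent lower bounds for smooth strongly convex minimization from exact values appear in [7, 18], including a bound of order $\log(1/\varepsilon)$ in [7].

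### 6.1. The hard objectives

Fix a smooth function $\chi(x)$ of $\|x\|^2$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Fix a rational $\vartheta\in(0,1/8]$, independent of $n$, such that the Hessian of $\vartheta\chi(x)\,\xi^Tx$ has norm at most $1/2$ whenever $\|\xi\|\le1$.

Given $\xi_0,\dots,\xi_T$ in the unit ball, let $r_j=(\vartheta/200)^j$, $y_0=0$, and $y_{j+1}=y_j+\vartheta r_j\xi_j$. Define

$$f(x)=\tfrac12\|x\|^2-\sum_{j=0}^T\chi\Big(\frac{x-y_j}{r_j}\Big)(y_{j+1}-y_j)^T(x-y_j).\tag{6.1}$$

Let $U_j$ be the closed ball of radius $r_j$ about $y_j$. Then $U_{j+1}$ lies within $r_j/4$ of $y_j$, so the Hessians of the summands have disjoint supports. Hence $\frac12I\preceq\nabla^2f\preceq\frac32I$. Within $r_T/2$ of $y_T$ we have $\nabla f(x)=x-y_{T+1}$, so the minimizer is $y_{T+1}$, and $\|y_{T+1}\|\le1/4$.

If $y_{T+1}\in\Omega$, then Assumption 2.1 holds with $\kappa=3$, $R=1$, and $x_0$ the point of $\Omega$ nearest the origin. If also $\varepsilon\le r_T/2$, every $\varepsilon$-accurate answer lies in $U_T$.

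We take $\xi_0,\dots,\xi_{T-1}$ independent, and $\xi_T$ a function of them. Regard the method's answer as a final query. Let $k_j$ be the index of the first query in $U_j$, or $\infty$ if there is none. Outside $U_j$, $f$ depends only on $\xi_0,\dots,\xi_{j-1}$. So the queries up to and including number $k_j$ are determined by these vectors and the method's own randomness.

**Proposition 6.1.** *Suppose $\Pr[k_j<\infty,\ k_{j+1}-k_j<s]\le1/10$ for each $j<T$. A method whose answer lies in $U_T$ with probability at least $1/2$ makes at least $3sT/20$ oracle calls in expectation.*

*Proof.* By Markov's inequality, with probability at least $4/5$ fewer than $T/2$ of these events occur. With probability at least $3/10$, this happens and the answer lies in $U_T$. In that case $k_T\ge1+sT/2$, so at least $sT/2$ calls were made. ∎

We use the following polytopes. Let $n'=\lfloor n/2\rfloor$ and $M=\lfloor m/n\rfloor$. Given $\zeta>0$ and sets $S_1,\dots,S_{n'}\subset[-1,1]$, each with between $3$ and $M$ elements, put

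$$\Omega=\prod_{i=1}^{n'}\operatorname{conv}\{(t,\zeta t^2):t\in S_i\},\tag{6.2}$$

with a further factor $[0,1]$ if $n$ is odd. This polytope has at most $m$ facets. Each point $(t,\zeta t^2)$ is a vertex of its factor. Let $V_0$ be the span of the $n'$ horizontal coordinate vectors.

### 6.2. Function values

**Theorem 6.2.** *There are absolute constants $C,n_0,\varepsilon_0>0$ with the following property. Let $n\ge n_0$, $m\ge n^2$, $0\le d\le n$, and $\varepsilon\le\varepsilon_0$. Consider the problems (1.1) that satisfy Assumption 2.1 with $\kappa=3$, have at most $m$ constraints, and have an optimal face of dimension at most $d$. Suppose a method using function values solves each of them to accuracy $\varepsilon R$ with probability at least $1/2$. Then on one of them its expected number of evaluations is at least*

$$\frac1C\Big(n\log\min\{m,1/\varepsilon\}+d\log(1/\varepsilon)\Big).\tag{6.3}$$

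*Proof.* Let $\xi_0,\dots,\xi_{T-1}$ be uniform in the unit ball of a subspace $V$ of dimension $l\ge1$. We verify the hypothesis of Proposition 6.1 with $s=\lfloor l/2\rfloor+1$.

Fix $\xi_0,\dots,\xi_{j-1}$ and the method's randomness. Answer all queries using the sum (6.1) truncated after term $j$. The queries agree with those of the true run up to and including the first one in $U_{j+1}$. Query number $k_j+i$ is then a function of at most $i$ adaptively chosen linear measurements of $\xi_j$. We may take these to be exactly $i$ measurements, orthonormal in $V$.

Complete them to an orthonormal basis of $V$. By rotation invariance, applied one measurement at a time, the coordinates of $\xi_j$ in this basis are uniform in the unit ball. The query lies in $U_{j+1}$ only if the last $l-i$ coordinates are within $1/200$ of a vector determined by the first $i$. For $i\le l/2$ this has probability at most

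$$\frac{\operatorname{vol}(\mathbb B^i)\operatorname{vol}(\mathbb B^{l-i})}{\operatorname{vol}(\mathbb B^l)}\,200^{-(l-i)}\le2^{l/2}\,200^{-l/2}=10^{-l},$$

since $\mathbb B^i\times\mathbb B^{l-i}\subseteq\sqrt2\,\mathbb B^l$. As $s10^{-l}\le1/10$, Proposition 6.1 gives a lower bound of $3lT/40$.

For the second term of (6.3), suppose $d\ge1$. Take $\Omega=[-1,1]^d\times[0,1]^{n-d}$, $V=\mathbb R^d\times\{0\}$, and $\xi_T=0$. Let $T$ be the largest integer with $r_T\ge2\varepsilon$. Then $T\ge\log(1/\varepsilon)/C$.

For the first term, use (6.2), with each $S_i$ consisting of $M$ equally spaced points from $-1$ to $1$. Let $V=V_0$. Because $m\ge n^2$, for small $\zeta$ every point of the unit ball of $V_0$ is within $2m^{-1/4}$ of a vertex. Let $T$ be the largest integer with $\vartheta r_T\ge2m^{-1/4}$ and $r_T\ge2\varepsilon$. Choose $\xi_T$ so that $y_{T+1}$ is a vertex. The optimal face has dimension $0$, and $T\ge\log\min\{m,1/\varepsilon\}/C$.

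The larger of the two bounds is at least half their sum. ∎

For every fixed $\kappa\ge3$ and $d\ge1$, the order (6.3) is attained in this range. Indeed,

$$n\log\log(1/\varepsilon)\le n\log n+\log(1/\varepsilon),$$

so Theorem 4.3 gives $O(n\log m+d\log(1/\varepsilon))$. When $1/\varepsilon<m$, iterating the step in (4.2) gives $O(n\log(1/\varepsilon))$.

### 6.3. Derivatives

**Theorem 6.3.** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$ and $m\ge n^2$, some polytope with at most $m$ constraints and integer data of at most $Cn\log m$ bits per entry has the following property. Suppose an oracle returns $f$ and all its derivatives at the query point. Suppose a method finds $x_\star$ with probability at least $1/2$ whenever $f\in C^\infty$, Assumption 2.1 holds with $\kappa=3$ and $R=1$, and $x_\star$ is a vertex. Then for some such $f$ it makes at least $(n\log m)/C$ calls in expectation.*

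*Proof.* Let $l=\lfloor\log_{10}M\rfloor$ and $T=n'l$. Assign $l$ of the indices $j<T$ to each coordinate vector of $V_0$. Let $\xi_j$ be its assigned vector multiplied by a uniform element of $\{1/10,2/10,\dots,1\}$.

Given $\xi_0,\dots,\xi_{j-1}$, the ten possible balls $U_{j+1}$ are disjoint. Query $k_j$ does not depend on $\xi_j$, even with the stronger oracle, because $U_j$ is closed. So Proposition 6.1 applies with $s=1$. It gives $3T/20\ge(n\log m)/C$ calls.

Each horizontal coordinate of $y_T$ takes $10^l\le M$ values. Use these as the sets $S_i$ in (6.2), with $\zeta=\vartheta r_T/n$. The vertex above $y_T$ is within $\vartheta r_T$ of it, so we can choose $\xi_T$ to make that vertex the minimizer. The numbers defining the polygons have a common denominator with $O(T+\log n)=O(n\log m)$ bits, which gives the stated size of the data. ∎

On this polytope, Corollary 5.2 finds the vertex with an expected $O(n\log m)$ function values. The two oracles thus have the same complexity there, up to an absolute constant.

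## 7. Conclusions

For smooth strongly convex objectives, the reduction in dimension that motivates active set identification can be guaranteed uniformly over all polyhedra. At fixed condition number, ignorance of the optimal face adds only logarithmically many gradients' worth of evaluations, whatever the degeneracy. In the ranges covered by Section 6, this cost is optimal, and for vertex solutions it cannot be lowered in the worst case by supplying derivatives.

Two questions remain open here. One is whether the factor $\kappa$ in (1.2) can be replaced by $\sqrt\kappa$. The other is for which classes of constraints a comparable evaluation bound can be achieved with polynomial arithmetic work.
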